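\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathsf T}
\newcommand{\Xs}{X_\star}
\newcommand{\mc}{m_{\mathrm{cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Recovering Simultaneously Structured Data: A Polynomial Gap between Non-Convex Methods and All Small Semidefinite Regularizers}
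\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Gaussian measurements the best convex regularizer with a polynomial-size semidefinite representation needs to recover a sparse matrix of rank $r$. For $n\times n$ matrices supported on an unknown $s\times s$ block the answer is $\min\{s^2,rn\}$, for all $r\le s\le n$. Thus no such regularizer improves on the better of the $\ell_1$-norm and the nuclear norm. For $n_1\times n_2$ matrices with $s\le\sqrt{n_1}$ non-zero rows the answer is $rn_2+s\sqrt{rn_2}$, and we give a regularizer that attains it. The lower bounds are unconditional and extend to representations of subexponential size. In both models they exceed, by a power of the dimension in a range of parameters, the number of measurements from which a simple non-convex iteration converges globally. For instance, there is a family with $\Theta(n^{5/4})$ degrees of freedom that this iteration recovers from $n^{5/4+o(1)}$ measurements, while every polynomial-size semidefinite regularizer needs $n^{3/2-o(1)}$. The proof hides a sparse matrix of large rank in a random unitary matrix and uses harmonic analysis on Grassmannians to show that low-degree polynomials do not see it.
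\end{abstract}

\section{Introduction}\label{sec:intro}

Many inverse problems ask for a matrix $\Xs\in\R^{n_1\times n_2}$ given $m\ll n_1n_2$ linear observations
\begin{equation}\label{eq:obs}
y=\A(\Xs)\in\R^m .
\end{equation}
The standard way to use prior knowledge about $\Xs$ is to choose a convex regularizer $f$ and to solve
\begin{equation}\label{eq:prog}
\min_Z f(Z)\quad\text{subject to}\quad \A(Z)=y .
\end{equation}
If $\A$ is Gaussian and $\Xs$ is sparse or of low rank, then the $\ell_1$-norm or the nuclear norm succeeds as soon as $m$ exceeds the number of degrees of freedom by a logarithmic factor \cite{CRPW12,FR13}.

The situation changes when $\Xs$ has both structures. An $n\times n$ matrix of rank $r$ that is supported on an $s\times s$ block has about $rs$ degrees of freedom. Oymak et al.\ \cite{OJF15} showed that any combination of the two norms still needs about $\min\{s^2,rn\}$ measurements, and they concluded that a different convex relaxation would be required. Much of the later work turned to non-convex methods. A successful example is the iteratively reweighted least squares (\texttt{IRLS}) algorithm of K\"ummerle and Maly \cite{KM23} for row-sparse low-rank matrices, which converges locally at a quadratic rate from a near-minimal number of measurements.

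The case for such methods rests on a negative result about particular regularizers. This leaves two questions. How many measurements does the \emph{best} tractable convex regularizer need? And can a tractable non-convex method, started without a good initial guess, provably do better? We answer both, where ``tractable regularizer'' means that \eqref{eq:prog} can be written as a semidefinite program of moderate size.

\subsection{Contribution}

We consider the \emph{bisparse} model of \cite{OJF15,FGJR20} and the \emph{row-sparse} model of \cite{KM23}.

\begin{enumerate}
\item[(i)] Our main result, Theorem~\ref{thm:lower}, states that every regularizer with a semidefinite representation of size $R$ needs
\[
\min\{s^2,rn\}\quad\text{(bisparse)},\qquad rn_2+s\sqrt{rn_2}\quad\text{(row-sparse, $s^2\le n_1$)}
\]
Gaussian measurements, up to a power of $\log(Rn_1n_2)$. It holds for all ranks and uses no complexity-theoretic assumption. In the bisparse model, the barrier of \cite{OJF15} therefore applies to all polynomial-size semidefinite regularizers, for every rank and sparsity.

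\item[(ii)] In the row-sparse model convex methods can do more than the standard norms suggest. Theorem~\ref{thm:convex} gives an explicit regularizer that matches the lower bound. For $s\lesssim\sqrt{rn_2/\log n_1}$ and $n_2\gtrsim\log n_1$ it recovers all model matrices from $O(rn_2)$ measurements, which is information-theoretically optimal.

\item[(iii)] We deduce a polynomial gap between convex and non-convex recovery (Corollary~\ref{cor:gap}). For this we show in Theorem~\ref{thm:global} that a version of hard thresholding pursuit converges globally from about $rs+s\sqrt n$, respectively $r(s+n_2)+s\sqrt{n_2}$, measurements. In both models there are parameters for which this is the information-theoretic limit up to a logarithm, while every small semidefinite regularizer is off by a power of the dimension.
\end{enumerate}

Point (iii) also shows where the difficulty in (i) lies. The lower bound has to hold in a regime where recovery is computationally easy, so it cannot be inherited from any hardness of the recovery problem. The main new ingredient is a random matrix that looks Gaussian to low-degree polynomials although it contains a strong sparse component of large rank (Lemma~\ref{lem:quiet}).

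\subsection{Related Work}

\paragraph{Sparse and Low-Rank Recovery}
Lower bounds for combinations of norms are due to \cite{OJF15,MHWG14} and were extended to optimally tuned combinations in \cite{KSJ19}. Atomic norms adapted to the joint structure have better statistical properties \cite{ROV14,MRD21}, but no efficient way to evaluate them is known. Nested measurement operators allow optimal recovery in two stages \cite{BR16,FGJR20}. For unstructured operators, the near-optimal guarantees of \cite{LWB18,EKPU23,KM23} are local or need a few dominant rows. One summand of the regularizer in Theorem~\ref{thm:convex} was proposed by Bach, Mairal and Ponce \cite{BMP08} for dictionary learning. Algorithm~\ref{alg} is assembled from known parts, namely hard thresholding pursuit \cite{Fou11}, selection by row norms \cite{JL09}, and nuclear norm regularization. Its role here is to exhibit the gap.

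\paragraph{Lower Bounds for Semidefinite Programs}
Small semidefinite representations correspond to positive semidefinite factorizations \cite{GPT13}. Lee, Raghavendra and Steurer \cite{LRS15} proved superpolynomial size bounds by approximating the factors with squares of low-degree polynomials. Exponential bounds for combinatorial problems were obtained recently in \cite{OAI26,KL26,BI26}. In particular, \cite[Theorem~3.4]{BI26} shows that a positive semidefinite matrix function on the Boolean cube is, after noise, close to a positive semidefinite polynomial of low degree. Lemma~\ref{lem:approx} is a Gaussian version of that statement. We include a proof, but claim no novelty for the principle. Deriving lower bounds for relaxations from a planted distribution is the idea of pseudo-calibration \cite{BHK19}, which was applied to general linear programs in \cite{BCR19}.

\paragraph{Quiet Planting}
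Distributions that hide a good solution from low-degree tests were used in \cite{BKW20,BBK21} as evidence that certification is hard. There, a bounded number of vectors is placed in an eigenspace without changing the spectrum. Our construction follows this idea. However, its rank is a power of the dimension, and it has to hide the common support of all planted vectors as well. That thresholding can succeed beyond the reach of certificates was observed for sparse PCA in \cite{dKNS20}. Our analysis uses the classical link between Grassmannians and Jacobi polynomials \cite{JC74,Col05}.

\subsection{Notation}

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norm, $\|Z\|_{1,2}$ for the sum of the Euclidean row norms, and $\|Z\|_1$, $\|Z\|_\infty$ for the entrywise norms. For a set $I$ of rows or of entries, $Z_I$ agrees with $Z$ on $I$ and vanishes elsewhere. We identify $\R^{n_1\times n_2}$ with $\R^N$, $N=n_1n_2$, and $G$ denotes a standard Gaussian element of it. The operator $\A$ is \emph{Gaussian} if $\A(Z)_j=\ip{G_j}{Z}$ for independent copies $G_j$ of $G$. A set $K$ has support function $h_K(Y)=\sup_{Z\in K}\ip YZ$ and Gaussian width $w(K)=\E h_K(G)$. The cone of positive semidefinite $R\times R$ matrices is $\mathbb S^R_+$. The letters $c,C$ denote positive absolute constants that may change from line to line.

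\section{Convex and Non-Convex Sparse and Low-Rank Reconstruction}\label{sec:main}

Let $\M\subset\R^{n_1\times n_2}$ be the set of matrices with rank at most $r$, at most $s_1$ non-zero rows and at most $s_2$ non-zero columns, where $1\le r\le\min\{s_1,s_2\}$ and $s_i\le n_i$. In the \emph{bisparse model}, $n_1=n_2=n$ and $s_1=s_2=s$. In the \emph{row-sparse model}, $s_1=s$ and $s_2=n_2$. We set
\begin{equation}\label{eq:mcvx}
\mc=\begin{cases}\min\{s^2,rn\}&\text{in the bisparse model,}\\ rn_2+s\sqrt{rn_2}&\text{in the row-sparse model.}\end{cases}
\end{equation}

\subsection{A Lower Bound for All Semidefinite Regularizers}

\begin{definition}\label{def:size}
A convex set has \emph{semidefinite size} at most $R$ if it is the image, under an affine map, of the intersection of $\mathbb S^R_+$ with an affine subspace. The semidefinite size of $f\colon\R^{n_1\times n_2}\to\R\cup\{+\infty\}$ is that of its epigraph. We say that $f$ \emph{recovers} $\Xs$ if $f(\Xs)<\infty$ and $\Xs$ is the unique solution of \eqref{eq:prog} with $y=\A(\Xs)$.
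\end{definition}

Every regularizer given by a linear, second-order cone or semidefinite program of polynomial size has polynomial semidefinite size. This includes the three standard norms and any fixed level of the sum-of-squares hierarchy for an atomic norm. The function $f$ need not be a norm or have any symmetry. It may encode constraints, and it may depend on all dimensions and on $r$, $s$ and $m$.

\begin{theorem}[Limits of Convex Regularization]\label{thm:lower}
Consider the bisparse model, or the row-sparse model with $s^2\le n_1$, and let $R\ge1$. There is a probability distribution $\pi$ on $\{X\in\M:\|X\|_F=1\}$ with the following property. Let $\Xs\sim\pi$, and let $\A$ be an independent Gaussian operator with
\begin{equation}\label{eq:lower}
1\le m\le \frac{c\,\mc}{\log^{19}(eRn_1n_2)} .
\end{equation}
Then every $f$ of semidefinite size at most $R$ recovers $\Xs$ with probability at most $1/R$.
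\end{theorem}

All proofs are in the supplementary material. In the bisparse model the theorem is sharp up to logarithms, since the $\ell_1$-norm succeeds with $Cs^2\log(en/s)$ measurements and the nuclear norm with $Crn$ \cite{CRPW12}. Saving a factor $n^\delta$ over these two norms requires size $\exp(n^{\Omega(\delta)})$.

\begin{remark}
The distribution $\pi$ does not depend on $f$. By a union bound, any list of $R/2$ regularizers of size at most $R$ fails as a whole with probability at least $1/2$. So it does not help to tune parameters over such a list, even with knowledge of $\A$ and $\Xs$.
\end{remark}

\subsection{How to Combine Row-Sparsity and Low Rank in a Convex Way}

The standard norms penalize the rank and the support of $Z$ separately. The following norm, taken from \cite{BMP08}, instead penalizes the support of the left Gram matrix in a factorization of $Z$:
\begin{equation}\label{eq:g}
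g(Z)=\min\left\{\frac12\Big(\tr W_1+\frac{\sqrt r}{s}\|W_1\|_1+\tr W_2\Big):\begin{pmatrix}W_1&Z\\Z^\top&W_2\end{pmatrix}\succeq0\right\}.
\end{equation}
To obtain exact recovery we add the two standard norms and set
\begin{equation}\label{eq:f}
f_{r,s}(Z)=g(Z)+\|Z\|_*+\frac32\sqrt{\frac rs}\,\|Z\|_{1,2}.
\end{equation}
This norm has polynomial semidefinite size.

\begin{theorem}[A Matching Convex Regularizer]\label{thm:convex}
Consider the row-sparse model, put $\ell=\log(en_1)$, and let $\A$ be Gaussian with
\[
m\ge C\big(rn_2+s\sqrt{r\ell(n_2+\ell)}\big).
\]
With probability at least $1-e^{-cm}$, the norm $f_{r,s}$ recovers every $\Xs\in\M$. On the same event, for all $\Xs\in\M$ and $y=\A(\Xs)+\eta$, every minimizer $\widehat X$ of $f_{r,s}(Z)+32\sqrt{r/m}\,\|\A(Z)-y\|_2$ satisfies $\|\widehat X-\Xs\|_F\le8\|\eta\|_2/\sqrt m$.
\end{theorem}

\subsection{Global Convergence of a Non-Convex Method}

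Algorithm~\ref{alg} splits the $m=2m'$ measurements into two halves. One half selects a block of rows and columns, and the other fits a low-rank matrix on that block. The same two halves are used in all iterations. Ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{Hard thresholding pursuit with a nuclear norm step}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\A=(\A_1,\A_2)$ and $y=(y_1,y_2)$ with $y_1,y_2\in\R^{m'}$, parameters $r,s_1,s_2$.
\STATE Initialize $X^{(0)}=0$.
\FOR{$k=1,2,\dots$}
\STATE \textbf{Gradient step:} $Z^{(k)}=X^{(k-1)}+\frac1{m'}\A_2^*\big(y_2-\A_2(X^{(k-1)})\big)$.
\STATE \textbf{Update support:} $\Omega_k=S\times T$, where $S$ and $T$ index the $s_1$ rows and the $s_2$ columns of $Z^{(k)}$ with largest Euclidean norm.
\STATE \textbf{Convex step:} $X^{(k)}=\argmin_{Z=Z_{\Omega_k}}\ \|Z\|_*+12\sqrt{r/m'}\,\|\A_1(Z)-y_1\|_2$.
\ENDFOR
\end{algorithmic}
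\end{algorithm}

\begin{theorem}[Global Convergence]\label{thm:global}
In either model, fix $\Xs\in\M\setminus\{0\}$ and $u\ge s\log(en_1/s)$. Let $y=\A(\Xs)$ for a Gaussian $\A$ with
\[
m\ge C\big(r(s_1+s_2)+\sqrt{sn_2u}+u\big).
\]
With probability at least $1-e^{-u}$, we have $\|X^{(k)}-\Xs\|_F\le2^{-k}\|\Xs\|_F$ for all $k$, and $X^{(k)}=\Xs$ for all $k\ge1+\log_2(\|\Xs\|_F/\rho_{\min})$. Here $\rho_{\min}$ is the smallest norm of a non-zero row or column of $\Xs$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:global} concern the same task, the exact recovery of a matrix that is independent of $\A$. Inserting parameters gives the following separation.

\begin{corollary}\label{cor:gap}
Fix $\delta>0$, let $n$ be a large fourth power, and consider the bisparse model with $r=n^{1/2}$ and $s=n^{3/4}$, which has $\Theta(n^{5/4})$ degrees of freedom.
\begin{enumerate}
\item Algorithm~\ref{alg} recovers each $\Xs\in\M$ with probability at least $1-e^{-s}$ from $Cn^{5/4}\sqrt{\log n}$ Gaussian measurements.
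\item No regularizer of semidefinite size at most $\exp(n^{\delta/20})$ recovers each $\Xs\in\M$ with probability at least $1/2$ from $m\le n^{3/2-\delta}$ Gaussian measurements.
\end{enumerate}
The same holds in the row-sparse model with $n_1=n^2$, $s=n_2=n$ and $r=n^{1/2}$, with the exponents $5/4$ and $3/2$ replaced by $3/2$ and $7/4$.
\end{corollary}

\section{Discussion of Computational and Sample Complexity}\label{sec:discussion}

An iteration of Algorithm~\ref{alg} applies $\A_2$ and its adjoint, sorts the row and column norms, and solves one nuclear norm problem of dimension $s_1\times s_2$. Relative accuracy $\varepsilon$ takes $\lceil\log_2(1/\varepsilon)\rceil$ iterations. Corollary~\ref{cor:gap} thus says that a short sequence of small convex programs, each adapted to the previous iterate, can outperform any single regularizer of subexponential size that is chosen in advance.

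\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
&bisparse&row-sparse, $s^2\le n_1$\\
\midrule
degrees of freedom&$rs$&$r(s+n_2)$\\
best standard norm&$\min\{s^2,rn\}$&$\min\{sn_2,r(n_1+n_2)\}$\\
best polynomial-size semidefinite regularizer&$\min\{s^2,rn\}$&$rn_2+s\sqrt{rn_2}$\\
sufficient for Algorithm~\ref{alg}&$rs+s\sqrt n$&$r(s+n_2)+s\sqrt{n_2}$\\
\bottomrule
\end{tabular}
\caption{Number of Gaussian measurements, up to logarithmic factors.}\label{tab}
\end{table}

Table~\ref{tab} collects the bounds. In the bisparse model the gap appears when $r\ll s\ll n$ and $\sqrt n\ll s\ll r\sqrt n$. In the row-sparse model it appears when $1\ll r\ll n_2$ and $s\gg\sqrt{rn_2}$.

The reason for the gap is as follows. Algorithm~\ref{alg} uses that a signal of energy above $s\sqrt{n_2}$, added to \emph{independent} Gaussian noise, raises the norms of its rows. A successful regularizer does more. One of its sublevel sets contains many model matrices and has small Gaussian width, and so it certifies that a Gaussian matrix is poorly correlated with all of them. Such a certificate must also exclude signals whose effect on the row norms is cancelled by the noise. We construct such signals by prescribing the singular values of a hidden block of a random unitary matrix. We make $r$ of them large and keep the sum of their squares at its typical value.

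\section{Conclusion, Limitations and Future Work}

\subsection*{Conclusion}
We determined the sample complexity of polynomial-size semidefinite regularizers for two models of sparse low-rank matrices. In both, a non-convex method provably needs polynomially fewer measurements in a range of parameters. This gives unconditional support to the use of non-convex, adaptive methods for simultaneously structured data, as advocated in \cite{KM23}.

\subsection*{Limitations and Future Work}
Theorem~\ref{thm:lower} concerns exact recovery from Gaussian measurements. It does not cover relaxations whose lifted constraints are built from $\A$, or convex functions that are efficiently computable but have no small semidefinite representation. The exponent $19$ is not optimized. The row-sparse threshold for $n_1<s^2$ remains open. Unlike Theorem~\ref{thm:convex}, Theorem~\ref{thm:global} is not uniform in $\Xs$. Finally, we do not prove global convergence of the \texttt{IRLS} algorithm of \cite{KM23}, and it would be interesting to know whether it also passes the barrier \eqref{eq:mcvx}.

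\appendix
\section*{Supplementary material}

Appendix~\ref{sec:proofs} proves the three theorems. Appendix~\ref{sec:technical} proves the three lemmas behind Theorem~\ref{thm:lower}, beginning with the planted construction.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{definition}
A random vector $Y\in\R^N$ with finite moments is \emph{$D$-quiet} if $|\E p(Y)|\le2(\E p(G)^2)^{1/2}$ for every polynomial $p$ of degree at most $D$.
\end{definition}

The first lemma provides a quiet matrix that is strongly correlated with the model.

\begin{lemma}\label{lem:quiet}
In the setting of Theorem~\ref{thm:lower}, for every integer $D\ge1$ there are a $D$-quiet random matrix $Y\in\R^{n_1\times n_2}$ and a conditional expectation $\bar Y$ of $Y$ such that, with probability at least $1/8$,
\[
\max_{X\in\M,\ \|X\|_F=1}\ip{\bar Y}{X}\ge c\sqrt{\mc}/D^2 .
\]
\end{lemma}

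The second says that the support function of a small semidefinite set is not much larger at a quiet vector than at a Gaussian one.

\begin{lemma}\label{lem:transfer}
There is an absolute constant $C_1\ge1$ with the following property. Let $K$ be a non-empty subset of the unit ball of $\R^N$ of semidefinite size at most $R$, let $L\ge\log(eRN)$, and let $Y$ be $D$-quiet with $D\ge C_1L^3$. Then
\[
\E\big(h_K(Y)-C_1L^3(w(K)+1)\big)_+\le e^{-L}.
\]
\end{lemma}

The third is the standard fact that large width prevents recovery.

\begin{lemma}\label{lem:width}
Let $K$ be a convex subset of the unit ball, let $X_0\in K$, and let $\A$ be Gaussian with $1\le m\le c\,w(K)^2$. With probability at least $1-3e^{-w(K)^2/100}$ there is $Z\in K\setminus\{X_0\}$ with $\A(Z)=\A(X_0)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=5\log(eRN)$ and $D=\lceil C_1L^3\rceil$. Take $Y,\bar Y$ from Lemma~\ref{lem:quiet}, let $\mathcal E$ be the event in that lemma, and let $X$ be a measurably chosen maximizer. Define $\pi$ as the law of $X$ given $\mathcal E$. On $\mathcal E$ we have $\ip{\bar Y}X\ge\vartheta:=c\sqrt{\mc}/L^6$.

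Suppose that some $f$ of size at most $R$ succeeds with probability larger than $1/R$. Let $\mathcal X$ be the set of matrices in $\M$ of unit norm that $f$ recovers with probability at least $1/(2R)$ over $\A$. Then $\pi(\mathcal X)\ge1/(2R)$. The set of all $X'$ with $\pi\{f\le f(X')\}<1/(4R)$ has $\pi$-measure at most $1/(4R)$. Hence there is $X_0\in\mathcal X$ such that
\[
K=\{Z: f(Z)\le f(X_0),\ \|Z\|_F\le1\}\qquad\text{satisfies}\qquad\pi(K)\ge\frac1{4R}.
\]
The unit ball has semidefinite size at most $N+1$, so $K$ has size at most $R+N+1$, and $L\ge\log(e(R+N+1)N)$. Since $h_K$ is convex, Jensen's inequality shows that the conclusion of Lemma~\ref{lem:transfer} also holds for $\bar Y$.

On $\mathcal E\cap\{X\in K\}$ we have $h_K(\bar Y)\ge\vartheta$. If $\vartheta\ge C_1L^3(w(K)+2)$, then Markov's inequality would give $\pi(K)\le8e^{-L}<1/(4R)$. Therefore
\[
w(K)+2\ge\frac{\vartheta}{C_1L^3}\ge\frac{c\sqrt{\mc}}{L^9}.
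\]
If the constant in \eqref{eq:lower} is small enough, this implies $w(K)^2\ge C'mL$, with an absolute constant $C'$ as large as we wish. By Lemma~\ref{lem:width}, with probability larger than $1-1/(2R)$ there is a feasible $Z\ne X_0$ with $f(Z)\le f(X_0)$. This contradicts $X_0\in\mathcal X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

Both upper bounds use the following consequence of Gordon's theorem.

\begin{lemma}\label{lem:gordon}
Let $g$ be a norm on a subspace $E\subset\R^N$, let $\kappa>0$, and let $\A$ be Gaussian with $m\ge C(1+\kappa^2w(\{g\le1\})^2)$. With probability at least $1-e^{-cm}$ the following holds for every $X\in E$ and $f\colon E\to\R$ that satisfy
\begin{equation}\label{eq:sharp}
f(X+H)-f(X)\ge g(H)-\kappa\|H\|_F\qquad\text{for all }H\in E .
\end{equation}
The matrix $X$ is the unique minimizer of $f$ on $\{Z\in E:\A(Z)=\A(X)\}$. Moreover, for every $\eta$, each minimizer $\widehat X\in E$ of $f(Z)+\frac{4\kappa}{\sqrt m}\|\A(Z-X)-\eta\|_2$ satisfies $\|\widehat X-X\|_F\le8\|\eta\|_2/\sqrt m$.
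\end{lemma}

\begin{proof}
Gordon's theorem \cite[Chapter~9]{FR13} states that $\inf_{H\in S}\|\A(H)\|_2\ge\sqrt{m-1}-w(S)-t$ with probability at least $1-e^{-t^2/2}$, for any subset $S$ of the unit sphere. Apply it to the unit vectors with $g(H)\le2\kappa$. With probability at least $1-e^{-cm}$, every $H\in E$ then satisfies $g(H)\ge2\kappa\|H\|_F$ or $\|\A(H)\|_2\ge\frac12\sqrt m\|H\|_F$. In both cases \eqref{eq:sharp} gives
\[
f(X+H)-f(X)+\frac{4\kappa}{\sqrt m}\|\A(H)\|_2\ge\kappa\|H\|_F .
\]
This proves uniqueness. For $H=\widehat X-X$, optimality and the triangle inequality bound the left-hand side by $8\kappa\|\eta\|_2/\sqrt m$.
\end{proof}

We also recall that every $X$ of rank at most $r$ satisfies
\begin{equation}\label{eq:nuc}
\|X+H\|_*-\|X\|_*\ge\|H\|_*-3\sqrt r\|H\|_F\qquad\text{for all }H.
\end{equation}
Indeed, let $H_0$ be the compression of $H$ to the orthogonal complements of the column and row space of $X$. Then $\|X+H_0\|_*=\|X\|_*+\|H_0\|_*$ and $\|H-H_0\|_*\le\sqrt{2r}\|H\|_F$.

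\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The norm $g$ of \eqref{eq:g} has three properties.
\begin{enumerate}
\item[(a)] If $Z$ has at most $s$ non-zero rows, then $g(Z)\le\|Z\|_*+\frac12\sqrt r\|Z\|_F$. To see this, take $W_1=(ZZ^\top)^{1/2}$ and $W_2=(Z^\top Z)^{1/2}$, and note that $\|W_1\|_1\le s\|W_1\|_F=s\|Z\|_F$.
\item[(b)] If $Z$ has rank at most $r$, then $g(Z)\le\frac32\sqrt r\,(\|Z\|_F+\|Z\|_{1,2}/\sqrt s)$. To see this, sort the rows by decreasing norm and split them into consecutive groups $I_1,I_2,\dots$ of size $s$. By (a), $g(Z_{I_j})\le\frac32\sqrt r\|Z_{I_j}\|_F$, and $\|Z_{I_{j+1}}\|_F\le\|Z_{I_j}\|_{1,2}/\sqrt s$.
\item[(c)] If $P$ is a coordinate projection on $\R^{n_1}$ and $Q$ an orthogonal projection on $\R^{n_2}$, then $g(Z)\ge g(PZQ)+g(P^\perp ZQ^\perp)$. Indeed, if $(W_1,W_2)$ is feasible for $Z$, then $(PW_1P,QW_2Q)$ and $(P^\perp W_1P^\perp,Q^\perp W_2Q^\perp)$ are feasible for the two blocks, and their total cost is no larger.
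\end{enumerate}
Let $X\in\M$, let $P$ project onto its row support and $Q$ onto its row space, and write $\epsilon=\sqrt r\|H\|_F$. We use (c) and (a) in the first line below, \eqref{eq:nuc} and (a) in the second, and (b) in the third:
\begin{align*}
g(X+H)-g(X)&\ge g(P^\perp HQ^\perp)-g(PHQ)\ge g(P^\perp HQ^\perp)-\tfrac32\epsilon,\\
\|X+H\|_*-\|X\|_*&\ge\|PH\|_*-3\epsilon\ge g(PH)-\tfrac72\epsilon,\\
\tfrac32\sqrt{r/s}\,\big(\|X+H\|_{1,2}-\|X\|_{1,2}\big)&\ge\tfrac32\sqrt{r/s}\,\|P^\perp H\|_{1,2}-\tfrac32\epsilon\ge g(P^\perp HQ)-3\epsilon .
\end{align*}
Summing shows that $f_{r,s}$ satisfies \eqref{eq:sharp} at every $X\in\M$ with $\kappa=8\sqrt r$.

It remains to bound the width. Factor an optimal matrix in \eqref{eq:g} so that $W_1=UU^\top$, $W_2=VV^\top$ and $Z=UV^\top$. Put $\Xi=n_2+\frac s{\sqrt r}\|GG^\top-n_2I\|_\infty$. Then
\[
\|G^\top U\|_F^2=n_2\tr W_1+\ip{GG^\top-n_2I}{W_1}\le\Xi\,\Big(\tr W_1+\frac{\sqrt r}s\|W_1\|_1\Big),
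\]
and hence $\ip GZ\le\|G^\top U\|_F\|V\|_F\le\sqrt\Xi\,g(Z)$. Bernstein's inequality and a union bound give $\E\|GG^\top-n_2I\|_\infty\le C\sqrt{\ell(n_2+\ell)}$. Thus $\kappa^2w(\{g\le1\})^2\le64r\,\E\Xi\le C(rn_2+s\sqrt{r\ell(n_2+\ell)})$, and Lemma~\ref{lem:gordon} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{lemma}\label{lem:select}
Fix $X,H\in\R^{n_1\times n_2}$, where $X$ has at most $s$ non-zero rows. Let $v\ge s\log(en_1/s)$, and let $\A_2$ be Gaussian with $m'\ge Cv$ measurements. With probability at least $1-e^{-v}$, any set $S$ of $s$ largest rows of $Z=X-H+\frac1{m'}\A_2^*\A_2(H)$ satisfies
\[
\|X-X_S\|_F\le C\epsilon\|H\|_F,\qquad\text{where }\epsilon^2=\frac{v+\sqrt{sn_2v}}{m'} .
\]
\end{lemma}

\begin{proof}
The case $H=0$ is clear, so by scaling let $\|H\|_F=1$. With $\xi=\A_2(H)$ we may write $\A_2^*(\xi)=\|\xi\|_2^2H+\|\xi\|_2(G-\ip GHH)$, where $G$ is independent of $\xi$. Thus
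\[
Z=X+\alpha H+\beta G,\qquad\beta=\|\xi\|_2/m',\qquad\alpha=\|\xi\|_2^2/m'-1-\beta\ip GH .
\]
There are at most $e^v$ sets $I$ of at most $s$ rows. By Gaussian and chi-squared tail bounds, with probability at least $1-e^{-v}$ we have $\beta\le2/\sqrt{m'}$, $|\alpha|\le C\sqrt{v/m'}$, and for all such $I$,
\[
|\ip{G_I}{H}|\le C\sqrt v,\qquad|\ip{G_I}{X}|\le C\sqrt v\|X_I\|_F,\qquad\big|\|G_I\|_F^2-|I|n_2\big|\le C(v+\sqrt{sn_2v}).
\]
Expanding the square gives
\[
\big|\|Z_I\|_F^2-\|X_I\|_F^2-\beta^2|I|n_2\big|\le C(\epsilon\|X_I\|_F+\epsilon^2).
\]
Let $S_\star$ be a set of $s$ rows that contains the support of $X$, and put $I=S_\star\setminus S$ and $J=S\setminus S_\star$. Then $|I|=|J|$, $X_J=0$ and $\|Z_I\|_F\le\|Z_J\|_F$. The terms $\beta^2|I|n_2$ cancel, so $\|X_I\|_F^2\le C(\epsilon\|X_I\|_F+\epsilon^2)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
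There are at most $e^{2u}$ blocks $\Omega$ of size $s_1\times s_2$. Let $\widehat X(\Omega)$ be the output of the convex step on $\Omega$. It does not depend on $\A_2$. Apply Lemma~\ref{lem:gordon} on the matrices supported in $\Omega$, with $f=g=\|\cdot\|_*$ and $\kappa=3\sqrt r$. Here $w(\{g\le1\})\le\sqrt{s_1}+\sqrt{s_2}$, the matrix $(\Xs)_\Omega$ has rank at most $r$, and the noise is $\eta=\A_1((\Xs)_{\Omega^c})$. We have $\|\eta\|_2\le2\sqrt{m'}\|(\Xs)_{\Omega^c}\|_F$ with probability at least $1-e^{-m'/2}$. So, with probability at least $1-2e^{2u-cm'}\ge1-e^{-u}/2$,
\begin{equation}\label{eq:fit}
\|\widehat X(\Omega)-\Xs\|_F\le17\|(\Xs)_{\Omega^c}\|_F\qquad\text{for all }\Omega .
\end{equation}
Now condition on $\A_1$. Every error $H=\Xs-X^{(k-1)}$ belongs to a fixed list of at most $e^{2u}+1$ matrices. Apply Lemma~\ref{lem:select} with $v=6u$ to each of them, and in the bisparse model also to the transposes. With probability at least $1-e^{-u}/2$ we obtain
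\[
\|(\Xs)_{\Omega_k^c}\|_F\le\tfrac1{34}\|\Xs-X^{(k-1)}\|_F\qquad\text{for all }k .
\]
Together with \eqref{eq:fit}, this shows that each iteration halves the error. Once $\|(\Xs)_{\Omega_k^c}\|_F<\rho_{\min}$, the block $\Omega_k$ misses no non-zero row or column, and \eqref{eq:fit} gives $X^{(k)}=\Xs$.
\end{proof}

\section{Technical addendum}\label{sec:technical}

\subsection{Auxiliary Results}

Let $1\le a\le b\le n/8$. The squared singular values $x=(x_1,\dots,x_a)$ of an $a\times b$ or $b\times a$ block of a Haar distributed matrix in $U(n)$ have density proportional to
\begin{equation}\label{eq:jacobi}
\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{b-a}(1-x_i)^{n-a-b}\qquad\text{on }[0,1]^a,
\end{equation}
see \cite{Col05}. Let $P_j$ be the monic orthogonal polynomials for the probability weight proportional to $t^{b-a}(1-t)^{n-a-b}$ on $[0,1]$. The three-term recurrence of the Jacobi polynomials \cite[Section~4.5]{Sze75} reads
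\[
tP_j=P_{j+1}+(\zeta_{2j}+\zeta_{2j+1})P_j+\zeta_{2j-1}\zeta_{2j}P_{j-1},
\]
where $\zeta_0=0$ and, with $n'=n-2a$,
\[
\zeta_{2j-1}=\frac{(j+b-a)(j+n')}{(2j+n'-1)(2j+n')},\qquad\zeta_{2j}=\frac{j(j+n-a-b)}{(2j+n')(2j+n'+1)} .
\]
For $j\le2a$ both numbers are at most $3b/n$. Gershgorin's theorem for the Jacobi matrix shows that
\begin{equation}\label{eq:zeros}
\text{all zeros of $P_j$, $j\le2a$, lie in }(0,12b/n].
\end{equation}
The formulas also give
\begin{equation}\label{eq:ratio}
\|P_j\|/\|P_{j-1}\|=\sqrt{\zeta_{2j-1}\zeta_{2j}}\ge\sqrt{ab}/(11n)\qquad\text{for }a/2\le j\le2a .
\end{equation}
We write $z_1,\dots,z_a$ for the zeros of $P_a$. Their sum is $\zeta_1+\dots+\zeta_{2a-1}=ab/n$.

The next lemma bounds a symmetric polynomial at any point whose power sums are close to those of $z$.

\begin{lemma}\label{lem:eval}
Let $1\le k\le a/2$, $\gamma\ge b/n$ and $x\in[0,1]^a$. Assume that
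\[
\Big|\sum_ix_i^j-\sum_iz_i^j\Big|\le\gamma^j\qquad\text{for }1\le j\le k .
\]
Then every symmetric polynomial $F$ of degree at most $k$ satisfies
\[
|F(x)|\le\big(Ck\gamma n/\sqrt{ab}\big)^k\|F\|,
\]
where $\|F\|$ is the $L^2$-norm for the probability density \eqref{eq:jacobi}.
\end{lemma}

\begin{proof}
\emph{Step 1: division by $\chi(t)=\prod_i(t-x_i)$.} The zeros of $P_l$ and $P_{l+1}$ are positive and interlace. By \eqref{eq:zeros}, their $j$-th power sums differ by at most $(12b/n)^j$ for $l<2a$. For $|u|\le k$, let $\delta_{u,j}$ be the $j$-th power sum of $x$ minus that of the zeros of $P_{a+u}$. Then $|\delta_{u,j}|\le\gamma^j+k(12\gamma)^j\le\beta^j$ for $j\le k$, where $\beta=13k\gamma$. As formal series in $1/t$,
\[
\frac{P_{a+u}(t)}{t^u\chi(t)}=\exp\Big(\sum_{j\ge1}\frac{\delta_{u,j}}{j}t^{-j}\Big)=\sum_{j\ge0}e_{u,j}t^{-j}.
\]
Comparison with $\exp(\sum_j\beta^jt^{-j}/j)=(1-\beta/t)^{-1}$ gives $e_{u,0}=1$ and $|e_{u,j}|\le\beta^j$ for $j\le k$.

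Let $E$ be the unitriangular matrix with entries $E_{u,u'}=e_{u,u-u'}$ for $-k\le u'\le u\le k$. Modulo series of degree less than $a-k$,
\[
P_{a+u}\equiv\sum_{u'}E_{u,u'}\,t^{u'}\chi,\qquad t^{u}\chi\equiv\sum_{u'}(E^{-1})_{u,u'}P_{a+u'} .
\]
By the Neumann series, an entry of $E^{-1}$ at distance $j\le k$ below the diagonal is a sum of at most $2^j$ products of modulus at most $\beta^j$.

For $0\le u<k$, the remainder of $P_{a+u}$ on division by $\chi$ is $P_{a+u}-\sum_{u'\ge0}E_{u,u'}t^{u'}\chi$. For $1\le v\le k-u$, its coefficient of $P_{a-v}$ is therefore $\sum_{-v\le u'<0}E_{u,u'}(E^{-1})_{u',-v}$, which has modulus at most $(3\beta)^{u+v}$. Pass to the orthonormal polynomials $p_j=P_j/\|P_j\|$ and use \eqref{eq:ratio}. We obtain
\begin{equation}\label{eq:rem}
p_{a+u}\equiv\sum_{v=1}^aA_{u,v}\,p_{a-v}\pmod\chi,\qquad|A_{u,v}|\le\big(33\beta n/\sqrt{ab}\big)^{u+v}\quad\text{if }u+v\le k .
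\end{equation}

\emph{Step 2: an orthonormal basis.} For a partition $\lambda$ with $|\lambda|\le k$ put
\[
\psi_\lambda(x)=\frac{\det\big(p_{\lambda_i+a-i}(x_l)\big)_{i,l\le a}}{\det\big(p_{a-i}(x_l)\big)_{i,l\le a}} .
\]
The denominator is a multiple of the Vandermonde determinant. Expanding the numerators shows that the $\psi_\lambda$ are orthonormal for \eqref{eq:jacobi}. The top-degree part of $\psi_\lambda$ is a non-zero multiple of the Schur polynomial of $\lambda$. Hence these at most $2^k$ functions form an orthonormal basis of the symmetric polynomials of degree at most $k$.

The index set $\{\lambda_i+a-i\}$ arises from $\{0,\dots,a-1\}$ by removing indices $a-v_1,\dots,a-v_d$ and adding indices $a+u_1,\dots,a+u_d$. Here $\sum_i(u_i+v_i)=|\lambda|$, and so $d^2\le k$. Since $\chi(x_l)=0$, inserting \eqref{eq:rem} in the numerator gives the Giambelli-type identity
\[
\psi_\lambda(x)=\pm\det(A_{u_i,v_j})_{i,j\le d},
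\]
first for distinct $x_l$ and then for all $x$ by continuity. Thus $|\psi_\lambda(x)|\le d!\,(33\beta n/\sqrt{ab})^{|\lambda|}$, where $d!\le2^k$ and $\beta n/\sqrt{ab}\ge1$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Next we need some representation theory. For $l\le n/2$ let $H_l=U(l)\times U(n-l)$. The irreducible representations of $U(n)$ with a non-zero $H_l$-fixed vector are those of highest weight
\[
(\lambda_1,\dots,\lambda_l,0,\dots,0,-\lambda_l,\dots,-\lambda_1),
\]
where $\lambda$ is a partition with at most $l$ parts, and the fixed space is one-dimensional \cite[Chapter~12]{GW09}. We denote this representation by $\phi_\lambda$, its dimension by $d_\lambda$, and a fixed unit vector by $v_l$. It occurs in $(\C^n)^{\otimes k}\otimes\overline{(\C^n)^{\otimes k}}$ for $k=|\lambda|$. By comparing weights, it occurs in the polynomials of degree at most $D$ in the entries and their conjugates only if $2|\lambda|\le D$.

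\begin{lemma}\label{lem:spherical}
Let $l,l'\le n/8$, and let $1\le k=|\lambda|\le\min\{l,l'\}/2$.
\begin{enumerate}
\item[(a)] The function $M\mapsto\sqrt{d_\lambda}\ip{v_l}{\phi_\lambda(M)v_{l'}}$ on $U(n)$ has $L^2$-norm one. It is a symmetric polynomial of degree at most $k$ in the squared singular values of the upper left $l\times l'$ block of $M$.
\item[(b)] If $\Pi$ is a uniformly random permutation matrix, then
\[
\|\E\,\phi_\lambda(\Pi)v_l\|^2\le\big(Ck^3/\min\{l,\sqrt n\}\big)^k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The norm is given by Schur orthogonality. Realize $\phi_\lambda$ inside the operators on $(\C^n)^{\otimes k}$, with $M$ acting by conjugation with $M^{\otimes k}$. Let $J_l$ be the projection onto the first $l$ coordinates. By Schur--Weyl duality for both factors of $H_l$, an $H_l$-fixed operator is a linear combination of products of a permutation of the tensor factors with $E_1\otimes\dots\otimes E_k$, where $E_i\in\{I,J_l\}$.

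The matrix coefficient is therefore a linear combination of products of traces of words in $J_l$ and $Q=MJ_{l'}M^*$, with at most $k$ letters $Q$ in each product. Both letters are projections. So each trace is either constant or equal to $\tr(J_lQ)^j=\sum_ix_i^j$, where $j$ is at most the number of letters $Q$ in the word.

(b) All factors in Weyl's dimension formula are at least one. Keep those whose two indices both lie among the first $\lfloor n/2\rfloor$, or both among the last $\lfloor n/2\rfloor$, coordinates. The hook-content formula then gives
\[
\sqrt{d_\lambda}\ge\big((\lfloor n/2\rfloor-k)/k\big)^k\ge(n/4k)^k .
\]
Since $\E\phi_\lambda(\Pi)$ is an orthogonal projection, the quantity in (b) equals $\E\ip{v_l}{\phi_\lambda(\Pi)v_l}$. The upper left $l\times l$ block of $\Pi$ has $\xi$ singular values equal to one and all others zero, where $\xi$ is hypergeometric with mean $\mu=l^2/n$.

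We apply Lemma~\ref{lem:eval} with $a=b=l$, so that $\sum_iz_i=\mu$. The first power sums differ by $|\xi-\mu|$, and the higher ones by at most $\max\{\xi,\mu\}$. Hence $\gamma=1+\sqrt\mu+|\xi-\mu|$ is admissible, and by (a),
\[
|\ip{v_l}{\phi_\lambda(\Pi)v_l}|\le(4k/n)^k(Ck\gamma n/l)^k=(4Ck^2\gamma/l)^k .
\]
Comparison with the binomial distribution \cite[Theorem~4]{Hoe63} gives $\E e^{\pm(\xi-\mu)/(1+\sqrt\mu)}\le e$, and so $\E\gamma^k\le(Ck(1+\sqrt\mu))^k$. Finally, $(1+\sqrt\mu)/l=1/l+1/\sqrt n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quiet}}

\emph{Parameters.} Put $n=n_1$, $a=\min\{s_1,s_2\}$, $b=\max\{s_1,s_2\}$ and $\sigma=\min\{s,\sqrt n\}$. Let $\iota=2$ in the bisparse model and $\iota=1$ in the row-sparse model. Let $\theta=c_0\mc/D^4$ for a small absolute constant $c_0\le1/4$. We need a correlation of at least $c\sqrt\theta$.

If $\theta\le12rb$, take $Y=\bar Y=G$. The model contains all matrices supported on a fixed $r\times b$ or $b\times r$ block. By the Paley--Zygmund inequality, $G$ has squared norm at least $rb/4$ on this block with probability at least $3/16$, and we are done.

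Now let $\theta>12rb$. We claim that $n_2\le n$ and
\begin{equation}\label{eq:three}
\mc\le2\min\big\{ab,\ rn,\ \sqrt{rab\,\sigma^\iota}\big\}.
\end{equation}
In the bisparse model this follows from $\mc^2\le\min\{s^4,rs^2n\}\le rs^2\sigma^2$. In the row-sparse model we have $\sigma=s$ and $\mc>2rn_2$. Hence $rn_2<s^2\le n$ and $\mc\le2s\sqrt{rn_2}$, which gives all three bounds. Consequently $\Delta=\theta/(rn)$ satisfies
\[
12b/n<\Delta\le1/2,\qquad\text{and moreover}\qquad\theta\le ab,\qquad b\le n/24,\qquad a\ge D .
\]
The last inequality follows from $12rb<\theta\le ab/D^4$.

\emph{The planted unitary matrix.} Let $z_1,\dots,z_a$ be the zeros of $P_a$. By \eqref{eq:zeros}, $0<z_i\le\Delta$. Define
\[
x_i=\Big(1-\frac\theta{ab}\Big)z_i+\Delta\,\mathbf 1_{\{i\le r\}}\ \in[0,2\Delta]\subset[0,1].
\]
Since $\sum_iz_i=ab/n$, we have $\sum_ix_i=\sum_iz_i$ and $\sum_i|x_i-z_i|\le2r\Delta$. For $j\ge2$ it follows that
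\begin{equation}\label{eq:power}
\Big|\sum_ix_i^j-\sum_iz_i^j\Big|\le j(2\Delta)^{j-1}\cdot2r\Delta\le(4\sqrt r\,\Delta)^j .
\end{equation}
For $j=1$ the left-hand side vanishes. This cancellation is the reason why $\sqrt r$, and not $r$, appears below.

Fix $M\in U(n)$ whose upper left $s_1\times s_2$ block has squared singular values $x$. For example, rotate the coordinates $i$ and $b+i$ by an angle with cosine $\sqrt{x_i}$, for each $i\le a$. Put
\[
O=\Pi_1h_1Mh_2\Pi_2 .
\]
Here $h_i$ is Haar distributed in $H_{s_i}$, and $\Pi_1$ is a uniform permutation matrix. The matrix $\Pi_2$ is a uniform permutation matrix in the bisparse model and the identity in the row-sparse model. All factors are independent.

\emph{Low-degree polynomials do not distinguish $O$ from a Haar matrix.} Let $q$ be a polynomial of degree at most $D$ in the entries and their conjugates. By the Peter--Weyl theorem and the Cauchy--Schwarz inequality,
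\[
|\E q(O)|^2\le\|q\|_{L^2(U(n))}^2\sum_\phi\dim(\phi)\,\|\E\phi(O)\|_F^2,
\]
where $\phi$ runs over the irreducible representations that occur in such polynomials. The trivial representation contributes $1$. The operator $\E\phi(h_i)$ is the projection onto the $H_{s_i}$-fixed vectors. So the only other contributions come from $\phi_\lambda$ with $1\le k=|\lambda|\le D/2\le a/2$. For these, $\E\phi_\lambda(O)$ has rank at most one, and
\[
d_\lambda\|\E\phi_\lambda(O)\|_F^2=d_\lambda|\ip{v_{s_1}}{\phi_\lambda(M)v_{s_2}}|^2\ \|\E\phi_\lambda(\Pi_1)v_{s_1}\|^2\ \|\E\phi_\lambda(\Pi_2^{-1})v_{s_2}\|^2 .
\]
We bound the first factor by Lemma~\ref{lem:spherical}(a) and Lemma~\ref{lem:eval}. By \eqref{eq:power} we may take $\gamma=4\sqrt r\Delta$, so that $\gamma n=4\theta/\sqrt r$. Each random permutation contributes a factor from Lemma~\ref{lem:spherical}(b). Using \eqref{eq:three} and $k\le D$, we get
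\[
d_\lambda\|\E\phi_\lambda(O)\|_F^2\le\Big(\frac{Ck^2\theta^2}{rab}\Big)^k\Big(\frac{Ck^3}{\sigma}\Big)^{\iota k}\le\Big(\frac{C'D^8\theta^2}{rab\,\sigma^\iota}\Big)^k\le(4C'c_0^2)^k .
\]
There are at most $2^k$ partitions of $k$. For small $c_0$ we conclude that
\begin{equation}\label{eq:haar}
|\E q(O)|\le2\|q\|_{L^2(U(n))}.
\end{equation}

\emph{From unitary to Gaussian matrices.} Let $\Gamma$ be an independent $n\times n$ matrix of standard complex Gaussians, and let $W=(\Gamma\Gamma^*)^{1/2}$. Define $Y$ as the first $n_2$ columns of $\sqrt2\re(WO)$. If $O$ is replaced by a Haar matrix, then by the polar decomposition $Y$ becomes a standard Gaussian matrix. Given $p$ of degree at most $D$, apply \eqref{eq:haar} to $p(Y)$ for fixed $W$ and average over $W$. Jensen's inequality shows that $Y$ is $D$-quiet.

By unitary invariance, $\E W=\omega I$ for a scalar $\omega$. We have $\E\tr W^2=n^2$ and $\E\tr W^4=2n^3$. H\"older's inequality $\E\tr W^2\le(\E\tr W)^{2/3}(\E\tr W^4)^{1/3}$ gives $\omega\ge\sqrt{n/2}$. We let $\bar Y=\E[Y\mid O]$, which consists of the first $n_2$ columns of $\sqrt2\,\omega\re O$.

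\emph{The correlation.} Let $\|\cdot\|_{(r)}$ denote the Euclidean norm of the $r$ largest singular values, which is a matrix norm. The first $n_2$ columns of $O$ contain an $s_1\times s_2$ block $\Omega$, determined by $\Pi_1$ and $\Pi_2$, with squared singular values $x$. Hence $\|O_\Omega\|_{(r)}\ge\sqrt{r\Delta}$, and the real or the imaginary part of $O_\Omega$ has at least half of this norm. Multiplying $h_1$ by $\mathrm i$ does not change its law. So with probability at least $1/2$,
\[
\max_{X\in\M,\ \|X\|_F=1}\ip{\bar Y}X\ge\|\bar Y_\Omega\|_{(r)}\ge\tfrac12\sqrt{nr\Delta}=\tfrac12\sqrt\theta .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $\T_tF(y)=\E F(e^{-t}y+\sqrt{1-e^{-2t}}\,G)$ be the Ornstein--Uhlenbeck semigroup. It multiplies the Hermite component of degree $k$ by $e^{-tk}$, and it preserves positive semidefiniteness. For a matrix-valued $F$ write $\|F\|_{L^q}=(\E\|F(G)\|_F^q)^{1/q}$. We use hypercontractivity \cite[Chapter~5]{Jan97} in two forms:
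\begin{itemize}
\item $\|\T_tF\|_{L^q}\le\|F\|_{L^{q'}}$ if $1<q'\le q$ and $q-1\le e^{2t}(q'-1)$. This extends to matrix-valued $F$ because $\|\T_tF\|_F\le\T_t\|F\|_F$ pointwise.
\item $\|p\|_{L^q}\le(q-1)^{d/2}\|p\|_{L^2}$ for $q\ge2$ and scalar polynomials $p$ of degree at most $d$.
\end{itemize}
The following lemma is the Gaussian counterpart of \cite[Theorem~3.4]{BI26}.

\begin{lemma}\label{lem:approx}
Let $A\colon\R^N\to\mathbb S_+^R$ be measurable with $\tr A\le1$, and let $L\ge\log(eR)$. There are $t\ge0$ with $e^{-t}\ge c/L$ and a polynomial $P\colon\R^N\to\mathbb S_+^R$ of degree at most $CL^3$ such that $\|\T_tA-P\|_{L^2}\le e^{-L}$.
\end{lemma}

\begin{proof}
Put $\tau=1/(80L^2)$. Let $F$ take values in $\mathbb S^R_+$, with $\tr F\le1$ and mass $\mu=\E\tr F(G)$. Write $\Ent(F)=\E\tr(F\log F)(G)$.

For positive numbers, $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$. Expanding in the eigenbases of two positive semidefinite matrices $U,V$ gives
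\[
\tr(U\log U-U\log V-U+V)\ge\|U^{1/2}-V^{1/2}\|_F^2 .
\]
Let $G,G'$ be standard Gaussian vectors with correlation $e^{-\tau}$, and take $U=F(G')$ and $V=\T_\tau F(G)=\E[U\mid G]$. The left-hand side has expectation $\Ent(F)-\Ent(\T_\tau F)$. The best mean-square predictor of $U^{1/2}$ given $G$ is $(\T_\tau F^{1/2})(G)$. Therefore
\begin{equation}\label{eq:entropy}
\mu-\|\T_\tau F^{1/2}\|_{L^2}^2\le\Ent(F)-\Ent(\T_\tau F).
\end{equation}

Suppose that $\mu\ge e^{-4L}$. By Jensen's inequality, $-5L\mu\le\mu\log(\mu/R)\le\Ent(\T_{j\tau}F)\le0$ for all $j$. Hence, for some $j<\lceil10L\rceil$, the entropy drops by at most $\mu/2$ from step $j$ to step $j+1$. Put $V=(\T_{j\tau}F)^{1/2}$. Then
\[
\T_{(j+1)\tau}F=\T_\tau(V^2)=(\T_\tau V)^2+F',
\]
where $F'$ is a conditional variance. So $F'\succeq0$ and $\tr F'\le1$. By \eqref{eq:entropy} for $\T_{j\tau}F$, the mass of $F'$ is at most $\mu/2$.

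Start from $F=A$ and repeat this step with $F'$ in place of $F$, until the mass is below $e^{-4L}$. This takes $J\le\lceil6L\rceil$ steps and a total time $t_0\le\lceil6L\rceil\lceil10L\rceil\tau\le1$. We obtain
\[
\T_{t_0}A=\sum_{i=1}^J\T_{t_i}\big((\T_\tau V_i)^2\big)+F_{\rm rem},
\]
with $t_i\ge0$, symmetric $V_i$ satisfying $\|V_i\|_F\le1$ pointwise, and $\|F_{\rm rem}\|_{L^2}^2\le\E\tr F_{\rm rem}\le e^{-4L}$.

Let $Q_i$ be the Hermite truncation of $\T_\tau V_i$ at degree $d$, and let $q=1+e^\tau$. Hypercontractivity of $\T_{\tau/2}$ gives $\|\T_\tau V_i-Q_i\|_{L^q}\le e^{-\tau d/2}$. By H\"older's inequality,
\[
\|(\T_\tau V_i)^2-Q_i^2\|_{L^{q/2}}\le3e^{-\tau d/2}.
\]
Define $t'$ by $e^{-2t'}=\tau/2\le q/2-1$. Then $\T_{t'}$ is a contraction from $L^{q/2}$ to $L^2$. The polynomial $P=\sum_i\T_{t'+t_i}(Q_i^2)$ is positive semidefinite and has degree at most $2d$. For $t=t_0+t'$ and $d=\lceil CL^3\rceil$ we get $e^{-t}\ge c/L$ and
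\[
\|\T_tA-P\|_{L^2}\le3Je^{-\tau d/2}+e^{-2L}\le e^{-L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By monotone convergence it suffices to prove the bound with $h_{K_0}$ in place of $h_K$, for every non-empty finite set $K_0\subset K$. Let $L'=C_2L$ for a large absolute constant $C_2$, and put
\[
\omega=w(K)+\sqrt{8L'},\qquad\mathcal G=\{y:h_K(y)\le\omega,\ h_K(-y)\le\omega\}.
\]
The function $h_K$ is $1$-Lipschitz, so $\Pr(G\notin\mathcal G)\le2e^{-4L'}$.

\emph{Factorization.} In the representation of $K$, replace $\mathbb S_+^R$ by its smallest face that contains the slice. Then Slater's condition holds. For $y\in\mathcal G$, the function $X\mapsto\omega-\ip yX$ lifts to an affine function that is non-negative on the slice. By semidefinite duality, it equals there a non-negative constant plus the inner product with a positive semidefinite matrix. Absorbing the constant in one more diagonal entry, we obtain $A(y),B(X)\in\mathbb S_+^{R+1}$ with
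\begin{equation}\label{eq:factor}
\tr\big(A(y)B(X)\big)=\mathbf 1_{\mathcal G}(y)\,(\omega-\ip yX)\qquad\text{for all }y\in\R^N,\ X\in K_0 .
\end{equation}
Choosing the solution $A(y)$ of least norm makes $A$ semialgebraic, and hence measurable.

\emph{Rescaling.} Among the vectors $(1,X,B(X))$, $X\in K_0$, choose a basis of their span with maximal volume, given by $X_1,\dots,X_d$. Then $d\le1+N+(R+1)^2\le e^{2L}$. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. In particular, the range of every $B(X)$ lies in that of $\bar B=\sum_iB(X_i)$. Replace
\[
A\ \text{ by }\ \frac{\bar B^{1/2}A\bar B^{1/2}}{2\omega d}\qquad\text{and}\qquad B\ \text{ by }\ 2\omega d\,\bar B^{-1/2}B\bar B^{-1/2},
\]
where the inverse is taken on the range. This preserves \eqref{eq:factor} and all linear relations. Now $\tr A\le1$ and $B(X_i)\preceq2\omega d\,I$.

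\emph{A polynomial certificate.} Apply Lemma~\ref{lem:approx} to $A$ with $L'$ in place of $L$, and put $\rho=e^{-t}\ge c/L'$. For $X\in K_0$ define
\[
p_X(y)=\omega-\rho\ip yX-\tr\big(P(y)B(X)\big).
\]
These polynomials have degree at most $D_0=\lceil CL'^3\rceil$. Applying $\T_t$ to \eqref{eq:factor} gives
\[
p_X=\tr\big((\T_tA-P)B(X)\big)+\T_t\big[\mathbf 1_{\mathcal G^c}\,(\omega-\ip\cdot X)\big].
\]
By H\"older's inequality the last term has $L^2$-norm at most $\Pr(G\notin\mathcal G)^{1/4}(\omega+2)$. Since $w(K)\le\sqrt N$, for large $C_2$ we get
\[
\|p_{X_i}\|_{L^2}\le\big(2\omega d\sqrt{R+1}+2(\omega+2)\big)e^{-L'}\le e^{-L'/2}.
\]
The polynomial $p_X$ is linear in $(1,X,B(X))$, and $\tr(P(y)B(X))\ge0$ for all $y$. Therefore
\begin{equation}\label{eq:cert}
\rho\ip yX\le\omega+\sum_{i=1}^d|p_{X_i}(y)|\qquad\text{for all }y\in\R^N,\ X\in K_0 .
\end{equation}

\emph{Evaluation at $Y$.} Let $\rho_1=e^{-t_1}=D_0^{-1/2}$ and $Y'=\rho_1Y+\sqrt{1-\rho_1^2}\,G$, with $G$ independent of $Y$. Choose $C_1$ so large that $D\ge2D_0$. For every $p$ of degree at most $D_0$, quietness and hypercontractivity give
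\[
\E p(Y')^2=\E\,\T_{t_1}(p^2)(Y)\le2\|\T_{t_1}(p^2)\|_{L^2}\le2\|p\|_{L^{2+2/D_0}}^2\le2(1+2/D_0)^{D_0}\|p\|_{L^2}^2\le16\|p\|_{L^2}^2 .
\]
Insert $y=Y'$ in \eqref{eq:cert}, average over $G$, and maximize over $X\in K_0$. This yields
\[
\E\big(\rho\rho_1h_{K_0}(Y)-\omega\big)_+\le\sum_{i=1}^d\E|p_{X_i}(Y')|\le4e^{2L-L'/2}.
\]
Finally, $\rho\rho_1\ge cL'^{-5/2}$. After division by $\rho\rho_1$, the right-hand side is at most $e^{-L}$ if $C_2$ is large, and $\omega/(\rho\rho_1)\le C_1L^3(w(K)+1)$ if $C_1$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}

Write $w=w(K)$. The support function of $\A(K)$ is $h(\xi)=h_K(\A^*\xi)$. Take a $\frac14$-net of the unit sphere of $\R^m$ with at most $9^m$ points. By Gaussian concentration, $|h-w|\le w/4$ on the net with probability at least $1-2\cdot9^me^{-w^2/32}$. Since $h$ is sublinear, it follows that $h\le5w/3$ on the whole sphere, and then that $h\ge3w/4-5w/12=w/3$ on the whole sphere. So the convex set $\A(K)$ contains the open ball of radius $w/3$ around the origin.

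As $\sqrt m\le w/6$, we also have $\|\A(X_0)\|_2<w/3$ with probability at least $1-e^{-w^2/72}$. Both events hold with probability at least $1-3e^{-w^2/100}$. In that case $\A(X_0)$ is an interior point of $\A(K)$, so it is the image of a relative interior point of $K$. Since $\dim K\ge w^2-1>m$, the fiber of $K$ over $\A(X_0)$ contains a segment, and hence a point other than $X_0$.\qed

\end{document}
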